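# Optimal One-Shuffle Sparsifiers for Massively Parallel Single-Linkage Clustering in Low-Dimensional Hamming Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Yaroslavtsev and Vadapalli compute the exact single-linkage clustering of $n$ vectors with $d$ categorical coordinates in the massively parallel (MPC) model. They extract it from a sparse graph, built by sorting $2^d$ copies of the input. We determine how far the base $2$ can be lowered when the graph is built with one shuffle.

For local space $n^\alpha$, approximation factor $c\ge1$, and $d$ between a large constant and a small multiple of $\log n$, the optimal base is an explicit number $\beta(\alpha,c)>1$. For exact clustering it is
$$1+(1-\alpha)\,\alpha^{\alpha/(1-\alpha)},$$
which equals $5/4$ at $\alpha=1/2$ and tends to $2$ as $\alpha\to0$.

The upper bound is also attained by an ordinary MPC algorithm that finds the clustering in $O(\log n)$ rounds. The lower bound concerns one-shuffle schemes, uses no conjecture, and holds already for two clusters. It allows arbitrarily coded messages, and lets every machine learn in advance an arbitrary $n^{1-\Omega(1)}$-bit function of the whole input.

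## 1 Introduction

### 1.1 Single-linkage clustering

In $k$-Single-Linkage Clustering ($k$-SLC) we split vectors $v_1,\dots,v_n$ into $k$ nonempty clusters so as to maximize the least distance between different clusters. The optimum $\mathrm{OPT}_k$ is the length of the $(k-1)$-st longest edge of a minimum spanning tree (MST).

We study Hamming distance over an arbitrary alphabet. After renaming symbols, $v_i\in\{0,\dots,n\}^d$. Repeated vectors are allowed and are counted with multiplicity.

Parallel algorithms first replace the complete graph of distances by a sparse one. Call a graph $H$ on the input vectors a **$c$-sparsifier** if any two vectors at distance $r$ are joined in $H$ by a path whose edges have length at most $cr$. This is the cut-preserving property of Yaroslavtsev and Vadapalli [YV18].

Deleting the $k-1$ longest edges from an MST of $H$ gives a $c$-approximate $k$-SLC, for every $k$. Indeed, each edge of $H$ between different clusters has length at least $\mathrm{OPT}_k$, so vectors in different clusters are at distance at least $\mathrm{OPT}_k/c$.

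The Hamming algorithm of [YV18] builds a $1$-sparsifier. For every $T\subseteq[d]$ it sorts the vectors by their projections onto $T$ and links consecutive vectors with equal projections. Its cost therefore carries a factor $2^d$. We ask whether larger machines, approximation or knowledge of the data can remove this factor.

### 1.2 Massively parallel computation

In the MPC model each machine stores $s=n^\alpha$ words of $O(\log n)$ bits, where $0<\alpha<1$ is fixed. In a round, a machine computes locally and then sends and receives at most $s$ words. With linear total space, sorting and prefix sums take $O(1)$ rounds [GSZ11]. MST and connectivity take $O(\log n)$ rounds with high probability, by Borůvka's algorithm.

Our lower bound is for the following way of building a sparsifier.

**Definition 1.1 (One-shuffle scheme).** The input is divided into fixed blocks of at most $n/2$ consecutive vectors, each held by a *sender*. There are $m$ *receivers*. Local computation and shared randomness are free.

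1. A *summary*, which is an arbitrary $B$-bit function of the whole input, is announced to everyone.
2. Each sender sends arbitrary messages, computed from its block and the summary. Each receiver gets at most $s$ words, counting one word for the sender's name on each nonempty message.
3. Each receiver outputs at most $s$ pairs of indices. Together these pairs form $H$.

The *replication* of the scheme is $R=ms/n$.

The summary can hold samples, heavy hitters or a data-dependent partition. It can also hold the transcript of any number of preliminary rounds with $B$ bits of total communication. The Hamming construction of [YV18] is a one-shuffle scheme with replication $O(d2^d)$, whose summary consists of the splitters of the sorted orders.

### 1.3 Our results and previous work

For $\xi,\chi\ge0$ with $\xi+\chi\le1$, and with $0^0=1$, put
$$\Psi(\xi,\chi)=\frac{(1-\xi-\chi)^{1-\xi-\chi}}{(1-\xi)^{1-\xi}(1-\chi)^{1-\chi}},\qquad 
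\beta(\alpha,c)=\max\Big\{\Psi(\xi,\chi):\ c\,\xi+\frac{\chi}{1-\alpha}\le1\Big\}.$$

**Theorem 1.2.** Fix $\alpha,\epsilon\in(0,1)$ and $c\ge1$, and write $\beta=\beta(\alpha,c)$. For every sufficiently small $\gamma>0$ there is $\delta>0$ such that the following holds when $1/\delta\le d\le\delta\log n$. Among one-shuffle schemes that use an $n^{1-\gamma}$-bit summary and output a $c$-sparsifier with probability at least $2/3$ on every input, the least replication lies between $(\beta-\epsilon)^d$ and $(\beta+\epsilon)^d$.

This follows from Theorems 2.1 and 3.1. Theorem 2.1 also gives an ordinary MPC algorithm, with no summary supplied, whose total space is $(\beta+\epsilon)^dn$. The saving is in space and communication. We do not claim a saving in local running time.

| Approximation | Local space | Base in [YV18] | Optimal one-shuffle base |
|---|---|---|---|
| exact | $n^\alpha$ | $2$ | $1+(1-\alpha)\alpha^{\alpha/(1-\alpha)}$ |
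| exact | $\sqrt n$ | $2$ | $5/4$ |
| exact | $n^\alpha$, $\alpha\to0$ | $2$ | tends to $2$ |
| $c$ | $n^\alpha$, $\alpha\to0$ | $2$ | tends to $1+(c-1)^{c-1}/c^c$ |
| $c$ | $n^\alpha$ | $2$ | $\beta(\alpha,c)\ge e^{(1-\alpha)/(4c)}$ |

*Table 1: The base of the replication for $1/\delta\le d\le\delta\log n$ (see Proposition 2.5).*

Thus the base $2$ can be improved for every fixed $\alpha$, but no smaller base works for all $\alpha$ in one shuffle. In this model no constant approximation factor removes the exponential dependence on $d$. Moreover, $\beta$ is symmetric in $c$ and $1/(1-\alpha)$, so approximation and memory can be exchanged exactly.

Later work on geometric spanning trees in MPC has mainly reduced the number of rounds under $\ell_2$ [CZ24, JMNZ24, GWZ25]. Locality-sensitive hashing [IM98] gives $c$-sparsifiers with replication $n^{O(1/c)}$, a bound that exceeds $2^d$ in our range. We know of no earlier improvement of the base $2$ for this problem.

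The closest lower bounds are for listing all close pairs of binary strings. Afrati, Das Sarma, Salihoglu and Ullman [ADSU13] found the optimal replication for distance $1$. Beame and Rashtchian [BR17] gave qualitatively matching bounds for distances up to $\sqrt{d/2}$. In both models vectors travel whole and are routed without regard to the rest of the input.

Beame, Koutris and Suciu [BKS13] allow arbitrary messages in their one-round bounds for relational joins. We follow their idea of tracking what each receiver knows. Our setting also has a global summary, and the algorithm may omit close pairs as long as it keeps suitable paths.

### 1.4 Our techniques

As in [IM98], the algorithm buckets the vectors by random sets $U$ of coordinates. Two vectors at distance $r$ may be connected through any vector that agrees with both in about $t=d-cr$ coordinates. We take $|U|$ to be only about $(1-\alpha)t$, so buckets may be far too large for one machine.

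Han's entropy inequality [Han78] shows that a large bucket typically has predictable remaining coordinates. A short list of representatives then supplies the missing $\alpha t$ agreements. (Representatives in coordinate-sampling buckets were used for near neighbor search in [ARS17].) The few vectors for which this fails can detect the failure, and they run the algorithm of [YV18].

The lower bound plants close pairs among random vectors and uses hypercontractivity, as do the near neighbor bounds of [MNP07, PTW10]. The difficulty is that the summary can be much longer than a receiver's inbox, and may help to decode it. We convert coded messages into sets of vectors "delivered" to each receiver, by applying the density-restoring partitions of Göös, Pitassi and Watson [GPW17] sequentially within random groups of receivers. The resulting tail bounds are strong enough for a union bound over all summaries.

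## 2 Algorithms

### 2.1 Bucket-based algorithm

**Theorem 2.1.** For all $\alpha,\epsilon\in(0,1)$ and $c\ge1$ there are $\gamma,\delta>0$ such that the following hold for $1/\delta\le d\le\delta\log n$.

1. An $O(1)$-round MPC algorithm with total space $(\beta+\epsilon)^dn$ outputs a $c$-sparsifier with probability at least $1-2^{1-d}$, and otherwise reports failure. Hence, for any $k$, a $c$-approximate $k$-SLC can be found in the same space in $O(\log n)$ rounds with high probability.
2. A one-shuffle scheme with replication $(\beta+\epsilon)^d$ and an $n^{1-\gamma}$-bit summary always outputs a $c$-sparsifier.

This section describes and analyzes the graph. Section 4 implements its construction. Choose a small constant $0<\zeta<\alpha/4$ and set
$$\nu=\frac{\zeta^2}{8},\quad \omega=\frac{\alpha-\zeta}{1-\alpha+\zeta},\quad p=\frac{\zeta}{4\omega+2\zeta},\quad h=\lceil n^{\alpha-\nu/2}\rceil,\quad\sigma=\lceil n^{\alpha-\nu}\rceil .$$
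We choose $\delta$ last, so every factor $2^{O(d)}$ is at most an arbitrarily small power of $n$.

For an input vector $x$ and $U\subseteq[d]$, the *bucket* $X(U,x)$ consists of the input vectors that agree with $x$ on $U$. It is *light* if it has at most $h$ members, and *heavy* otherwise. A set $V\subseteq[d]\setminus U$ is *cheap* for $(U,x)$ if
$$\prod_{i\in V}\frac{|X(U\cup\{i\},x)|}{|X(U,x)|}\ge\frac1\sigma .$$

For a fixed bucket and a fixed $V$, the left side is the probability of $x_V$ under a product distribution. So at most $\sigma$ values of $x_V$ make $V$ cheap. For each $V$ and each such value that occurs in the bucket, call the member of least index having that value a *leader*. A bucket has at most $2^d\sigma\le h$ leaders.

For $0\le r\le d$ let $t_r=\max(0,d-\lfloor cr\rfloor)$, so that $t_r\le d-r$. Let $T\subseteq[d]$ have size $d-r$. A set $U\subseteq T$ **serves** $(x,T)$ if either

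- $X(U,x)$ is light, or
- some $V\subseteq T\setminus U$ with $|U|+|V|\ge t_r$ is cheap for $(U,x)$.

This property depends on $x$ only through $x_T$.

When $t_r>1/\zeta$, let $W_r$ consist of the $\lceil\zeta t_r\rceil$ consecutive integers starting at $\lceil(1-\alpha+\zeta)t_r\rceil$. All of them are at most $(1-\alpha+3\zeta)t_r<t_r$.

> **Algorithm 1: Hamming sparsifier**
>
> 1. Build a family $\mathcal U$ as follows. For each $r$ with $t_r\le1/\zeta$, include all $t_r$-subsets of $[d]$. For each other $r$ and each $j\in W_r$, include $\big\lceil\frac{3d}{p}\binom dj/\binom{d-r}{j}\big\rceil$ independent uniform $j$-subsets.
> 2. For each $U\in\mathcal U$, make every light bucket a *job*. Cut every heavy bucket into chunks of between $h$ and $2h$ vectors. Each chunk, together with all leaders of its bucket, is a job.
> 3. Call $x$ *exceptional* if, for some $T$, no member of $\mathcal U$ serves $(x,T)$. Report failure if more than $2^{-d}n$ vectors are exceptional.
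> 4. For every $T\subseteq[d]$, group the exceptional vectors by their projections onto $T$. Order each group by index and cut it into jobs of at most $h$ vectors, with consecutive jobs sharing one vector.
> 5. Output the union $H$ of the MSTs of all jobs.

**Lemma 2.2.** If Algorithm 1 does not report failure, then $H$ is a $c$-sparsifier.

*Proof.* Two vectors in the same job are joined in its MST by edges no longer than their distance. Let $x,y$ be at distance $r$, and let $T$ be the set of coordinates on which they agree.

Suppose some $U\in\mathcal U$ serves $(x,T)$. If the bucket is light, then $x$ and $y$ share a job. Otherwise there is a cheap $V\subseteq T\setminus U$ with $|U|+|V|\ge t_r$. The corresponding leader agrees with both vectors on $U\cup V$, so it is within distance $d-t_r\le cr$ of each. It also shares a job with each.

If no member of $\mathcal U$ serves $(x,T)$, then none serves $(y,T)$. Both vectors are exceptional, and Step 4 connects them by edges of length at most $r$. ∎

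**Lemma 2.3.** Let $|T|=d-r$ and $t=t_r>1/\zeta$. Choose $j\in W_r$ uniformly, and then a uniform $j$-subset $U$ of $T$. All but at most $n^{1-\nu}$ input vectors $x$ satisfy $\Pr[U\text{ serves }(x,T)]\ge p$.

*Proof.* Suppose the set $F$ of violating vectors has size greater than $n^{1-\nu}$. Draw $x$ uniformly from $F$ and put $I(S)=\ln(n/|X(S,x)|)$. Then
$$\mathbb E\,I(S)=\mathcal H(S)+\mathcal D(S).$$
Here $\mathcal H(S)$ is the entropy of $x_S$, and $\mathcal D(S)$ is the Kullback–Leibler divergence of its law from the law of the projection of a uniform input vector. By data processing, $\mathcal D$ is monotone in $S$ and
$$0\le\mathcal D(S)\le\ln(n/|F|)\le\nu\ln n.$$

Let $\mathcal H_j$ and $\mathcal D_j$ be the averages over the $j$-subsets of $T$, and let $a_j=\mathcal H_j+\mathcal D_j$. Han's inequality [Han78] states that $\mathcal H_j/j$ is nonincreasing. Hence
$$\mathcal H_{j+1}-\mathcal H_j\le\mathcal H_j/j\le a_j/j.$$

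Given $U$, choose a uniform $(t-j)$-subset $V$ of $T\setminus U$, and put
$$Z=\sum_{i\in V}\big(I(U\cup\{i\})-I(U)\big)\ge0 .$$
Since $(t-j)/j\le\omega$,
$$\mathbb E[Z\mid j]=(t-j)(a_{j+1}-a_j)\le\omega a_j+t(\mathcal D_{j+1}-\mathcal D_j).$$
The last term telescopes when we average over $j\in W_r$. Therefore
$$\mathbb E[Z-\omega I(U)]\le\frac{t}{|W_r|}\,\nu\ln n\le\frac\zeta8\ln n.\tag{1}$$

If $U$ does not serve $(x,T)$, then its bucket is heavy and $V$ is not cheap. The first fact gives $\omega I(U)\le(\alpha-\zeta)\ln n$, and the second gives $Z>(\alpha-\nu)\ln n$. In this case $Z-\omega I(U)\ge\frac\zeta2\ln n$. In every case $Z-\omega I(U)\ge-\omega\ln n$.

As $x\in F$, the left side of (1) is at least
$$\Big((1-p)\frac\zeta2-p\omega\Big)\ln n=\frac\zeta4\ln n,$$
a contradiction. ∎

**Lemma 2.4.** For sufficiently small $\zeta$ and $\delta$, we have $|\mathcal U|\le(\beta+\epsilon/2)^d$, and Algorithm 1 fails with probability at most $2^{1-d}$.

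*Proof.* By Stirling's formula,
$$\binom dj\Big/\binom{d-r}j=\frac{d!\,(d-r-j)!}{(d-r)!\,(d-j)!}\le d^{O(1)}\,\Psi(r/d,j/d)^d .$$
For $j\in W_r$ we have $cr<d$ and $j/d\le(1-\alpha)(1-cr/d)+3\zeta+1/d$. Uniform continuity of $\Psi$ gives $\Psi(r/d,j/d)\le\beta+\epsilon/4$. The values of $r$ with $t_r\le1/\zeta$ contribute only $d^{O(1)}$ sets. This proves the size bound.

Now fix $T$, of size $d-r$. If $t_r\le1/\zeta$, any $t_r$-subset of $T$ serves every $(x,T)$, with $V=\emptyset$.

Otherwise let $x$ satisfy the conclusion of Lemma 2.3. For some $j\in W_r$, at least $p\binom{d-r}j$ sets of size $j$ serve $(x,T)$. Step 1 misses all of them with probability at most $e^{-3d}\le8^{-d}$.

The expected number of exceptional vectors is thus at most $2^d(n^{1-\nu}+8^{-d}n)\le2\cdot4^{-d}n$. Markov's inequality finishes the proof. ∎

### 2.2 Evaluating the base

Write $\operatorname{ent}(z)=-z\ln z-(1-z)\ln(1-z)$.

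**Proposition 2.5.** We have $e^{(1-\alpha)/(4c)}\le\beta(\alpha,c)\le2$. The maximum is attained at a point with $\xi,\chi>0$ and $\chi=(1-\alpha)(1-c\xi)$. Moreover,
$$\beta(\alpha,1)=1+(1-\alpha)\alpha^{\alpha/(1-\alpha)},\qquad\lim_{\alpha\to0}\beta(\alpha,c)=1+\frac{(c-1)^{c-1}}{c^c}.$$

*Proof.* Direct integration gives
$$\ln\Psi(\xi,\chi)=\int_0^\xi\!\!\int_0^\chi\frac{dy\,dx}{1-x-y}\ge\xi\chi .$$
So $\Psi$ equals $1$ on the axes and increases in each variable, which locates the maximum. The point $(\frac1{2c},\frac{1-\alpha}2)$ gives the lower bound. The upper bound follows from $\Psi(\xi,\chi)\le\Psi(\xi,1-\xi)=e^{\operatorname{ent}(\xi)}$.

Let $\kappa=(1-\alpha)\alpha^{\alpha/(1-\alpha)}$. On the line $\xi=1-\chi/(1-\alpha)$ we have $\ln\Psi=\operatorname{ent}(\chi)+\chi\ln\kappa$. Its maximum is $\ln(1+\kappa)$, attained at $\chi=\kappa/(1+\kappa)\le1-\alpha$. The limit follows from this formula by the symmetry and continuity of $\Psi$. ∎

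## 3 Hardness of $k$-SLC

### 3.1 Hardness under Hamming distance

The lower bound needs only the part of the sparsifier guarantee that concerns two clusters.

**Theorem 3.1.** For all $\alpha,\gamma,\epsilon\in(0,1)$ and $c\ge1$ there is $\delta>0$ such that the following holds for $1/\delta\le d\le\delta\log n$. Suppose a one-shuffle scheme has an $n^{1-\gamma}$-bit summary. Suppose also that on every input, with probability at least $2/3$, its output edges of length at most $c\cdot\mathrm{OPT}_2$ connect all the vectors. Then its replication is at least $(\beta-\epsilon)^d$.

We reduce from a two-player game. Let $P$ be a distribution on $\Omega\times\Omega$, with $\Omega$ finite. Call $P$ **$(C,\rho)$-hypercontractive** if for all $N$ and all $f,g:\Omega^N\to[0,1]$,
$$\mathbb E[f(x)g(y)]\le C^N\big(\mathbb Ef(x)\cdot\mathbb Eg(y)\big)^{(1+\rho)/2},\qquad(x,y)\sim P^N.$$

**The pair-listing game.** Draw $N$ independent pairs $(x_l,y_l)$ from $P$, and independent uniform permutations $a,b$ of $[N]$. Alice gets an array with $x_l$ in position $a(l)$. Bob gets an array with $y_l$ in position $b(l)$.

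A $B$-bit function of both arrays is announced to everyone. Each player then sends each of $m$ receivers one of at most $N^{As}$ possible messages, where $A$ is a constant. Each receiver outputs at most $s$ elements of $[N]^2$. Pair $l$ is *found* if some receiver outputs $(a(l),b(l))$.

**Lemma 3.2.** Fix $A\ge1$ and $0<\eta\le1/2$, and let $N$ be sufficiently large in terms of $A$ and $\eta$. Let $P$ be $(C,\rho)$-hypercontractive, with $1\le C\le N$ and $0\le\rho\le1$. Assume
$$s\ge N^\eta,\qquad B\le N^{1-\eta},\qquad ms\le N^{1+\eta/4}.$$
If a deterministic protocol finds all but $N^{1-\eta/2}$ pairs with probability at least $1/2$, then
$$\frac{ms}{N}\ge\frac{c_A}{C}\Big(\frac{N^{1-\eta}}{s}\Big)^{\rho},$$
where $c_A>0$ depends only on $A$.

We prove this in Section 3.2. The hard distribution is the following one.

**Lemma 3.3.** Let $q\ge3$ and $0<\lambda<1$. Draw $x$ uniformly from $[q]^d$, and obtain $y$ by resampling a uniform set of $r$ coordinates. The law of $(x,y)$ is $(C,\rho)$-hypercontractive with
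$$C^{-1}=\binom dr(1-\lambda)^r\lambda^{d-r},\qquad\rho=\tanh\Big(L_q\ln\frac1\lambda\Big),\qquad L_q=\frac{1-2/q}{\ln(q-1)}.$$

*Proof.* Let $T_\lambda$ be the operator that keeps a symbol with probability $\lambda$ and otherwise resamples it uniformly. Diaconis and Saloff-Coste show that uniform resampling on $[q]$ has log-Sobolev constant $L_q$, and hence that
$$\|T_{e^{-u}}\|_{2\to1+e^{4L_qu}}\le1\qquad(u\ge0)$$
[DS96, Theorems A.1 and 3.5]. This inequality passes to tensor powers.

Take $e^{-u}=\sqrt\lambda$. The exponent conjugate to $1+e^{4L_qu}$ is $2/(1+\rho)$. By duality and Cauchy–Schwarz, on any number of coordinates,
$$\langle f,T_\lambda g\rangle\le\|f\|_{2/(1+\rho)}\|g\|_{2/(1+\rho)}\le(\mathbb Ef\cdot\mathbb Eg)^{(1+\rho)/2}$$
for $[0,1]$-valued $f,g$.

Our distribution on $N$ pairs is $T_\lambda$-noise conditioned on resampling exactly $r$ coordinates in every pair. That event has probability $C^{-N}$. ∎

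*Proof of Theorem 3.1.* Here $o(1)$ refers to $\delta\to0$, so that $d\to\infty$ and $d/\log n\to0$. Take a maximizer $(\xi,\chi)$ from Proposition 2.5 and a small constant $0<\eta<\min(\alpha,\gamma/2)$. Set
$$r=\lfloor\xi d\rfloor,\quad t=d-\lfloor cr\rfloor,\quad N=\Big\lfloor\frac n{2d+4}\Big\rfloor,\quad q=\big\lceil(2^dN^{1+\eta})^{1/t}\big\rceil,\quad\lambda=\frac{1-\xi-\chi}{1-\chi}.$$
Then $0<\lambda<1$, $t=(1-c\xi)d+O(1)$ and $N=n^{1-o(1)}$. Also $\ln q=(1+\eta+o(1))(\ln n)/t$, so $q\to\infty$ and $q\le n$. We play the game with the distribution of Lemma 3.3.

*The clustering instance.* Replace each entry $x$ of Alice's array by its $d+1$ *truncations*, obtained by setting its last $i$ coordinates to $0$ for $0\le i\le d$. Put these vectors first, in array order. Put Bob's array last, and fill the remaining positions with zero vectors.

At least $n/2$ positions separate the players, so no sender holds vectors of both. Each $x_l$ is joined to the zero vector by unit steps, and $y_l$ is within distance $r$ of $x_l$. Hence $\mathrm{OPT}_2\le r$.

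Call $l$ *isolated* if $y_l$ is farther than $cr$ from $x_{l'}$ and $y_{l'}$ for all $l'\ne l$. Two independent uniform vectors agree in at least $t$ coordinates with probability at most $2^dq^{-t}\le N^{-1-\eta}$. By Markov's inequality, all but $N^{1-\eta/2}$ pairs are isolated with probability $1-o(1)$.

Since $y_l$ has no zero coordinate, truncating a vector cannot bring it closer to $y_l$. So if $l$ is isolated, a successful output contains an edge from $y_l$ to a truncation of $x_l$. The indices of that edge determine $(a(l),b(l))$.

*The protocol.* The players simulate their own senders, and Alice also simulates those that hold only padding. If a value of the summary is inconsistent with the input, the size limits may be violated. In that case we replace the oversized or undefined messages and outputs by empty ones.

Each player has $N^{O(s)}$ possible messages per receiver. Fixing the shared randomness gives a deterministic protocol that finds all but $N^{1-\eta/2}$ pairs with probability at least $1/2$.

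*The bound.* If $ms>N^{1+\eta/4}$, then $R\ge2^d\ge\beta^d$ and we are done. Otherwise Lemma 3.2 applies, since $C=2^{O(d)}\le N$. Using $\rho=(1+o(1))\ln(1/\lambda)/\ln q$, we get
$$\ln R\ge\frac{1-\alpha-\eta}{1+\eta}\,t\ln\frac1\lambda-\ln C-o(d).$$
Since $(1-\alpha)t=\chi d+O(1)$, this gives
$$\frac{\ln R}{d}\ge\operatorname{ent}(\xi)+\xi\ln(1-\lambda)+(1-\xi-\chi)\ln\lambda-O(\eta)-o(1).$$
By the choice of $\lambda$, the first three terms sum to $\ln\Psi(\xi,\chi)=\ln\beta$. It remains to choose $\eta$, and then $\delta$, small enough. ∎

### 3.2 Hardness of listing planted pairs

*Proof of Lemma 3.2.* Pad the summary so that $B=\lfloor N^{1-\eta}\rfloor$. Put $\theta=N^{-1/2}$ and $G=\lceil N^{\eta/2}\rceil$. The success assumption implies $ms\ge N/2$.

Write $a=\pi\circ\tau$ with $\pi,\tau$ independent uniform permutations, and define the array $u$ by $u_{\tau(l)}=x_l$. We call $\tau(l)$ the *item* of pair $l$, and $\pi(i)$ the *label* of item $i$. Alice's input is determined by $(u,\pi)$. Because the $x_l$ are i.i.d., $\tau$ is independent of $(u,\pi)$. Define $u',\pi',\tau'$ likewise for Bob.

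For $z\in\{0,1\}^B$, *run $z$* is the execution in which $z$ is announced, whether or not it is the true summary. Divide the receivers into $G$ groups. Steps 1–3 hold for any fixed division, and Step 4 chooses one.

**Step 1: known items.** Fix $z$, $u$ and a group $j_1<\dots<j_k$. We build successively finer partitions $\mathcal P_0,\dots,\mathcal P_k$ of the permutations $\pi$. Each part comes with a set $K$ of *known* items, whose labels are constant on that part. The partition $\mathcal P_0$ is trivial, with $K=\emptyset$.

To form $\mathcal P_t$, first split each part of $\mathcal P_{t-1}$ according to Alice's message to $j_t$ in run $z$. Then exhaust each resulting set by repeating the following operation, with ties broken by a fixed rule.

- Choose an inclusion-maximal $J\subseteq[N]\setminus K$ such that some labeling of $J$ is shared by at least a $\theta^{|J|}$ fraction of the remaining permutations. The empty set has this property, so $J$ exists.
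- Remove the permutations with that labeling. They form a part, with known set $K\cup J$.

Maximality gives the following property for $t\ge1$:

$(*)$ In each part of $\mathcal P_t$, any prescribed labeling of $i$ unknown items has conditional probability at most $\theta^i$.

Let $\Delta_j$ be the set of items that become known at the step of receiver $j$. For fixed $z$ and fixed groups, it is a function of $(u,\pi)$. Define $\Delta_j'$ for Bob in the same way.

**Step 2: few items become known.** Each removal with $|J|=i$ deletes at least a $\theta^i$ fraction of what remains. So one set produces at most $1+\theta^{-i}\ln N!\le N^2\theta^{-i}$ parts with $|J|=i$. Summing over the messages and the sizes $|J|$ at all steps, $\mathcal P_k$ has at most $N^{(As+4)k}\theta^{-i}$ parts with $|K|=i$.

Each such part has probability at most $(N-i)!/N!\le(e/N)^i$. Thus
$$\Pr[|K|=i]\le N^{(As+4)k-i/3},\qquad\text{and so}\qquad\Pr\big[|K|>3(As+4)k+B\big]\le4^{-B}.$$
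Take a union bound over $z$, the groups and the players. Except with probability $2G2^{-B}$, every run satisfies
$$\sum_j\big(|\Delta_j|+|\Delta'_j|\big)\le6(As+4)m+2GB\le A'ms,\qquad A'=6A+25.\tag{2}$$

**Step 3: few pairs are guessed.** Fix $z$, a group $j_1<\dots<j_k$, and all randomness except $\pi$. An output $(i,i')$ is a *claim* that item $\tau(b^{-1}(i'))$ has label $i$. The claims of $j_t$ are determined by the part of $\mathcal P_t$ that contains $\pi$.

Let $I_l$ be the set of times $t\in[k]$ such that the correct claim about item $\tau(l)$ has been made by time $t$, but the item is still unknown after step $t$. This set is an interval. Call $l$ *guessed* if it is nonempty. In that case charge $l$ to the unique element of $I_l$ that is divisible by the highest power of two. Let $Y_t$ be the number of pairs charged to $t$.

Suppose $t$ is an odd multiple of $2^h$ and $l$ is charged to $t$. Then neither $t-2^h$ nor $t+2^h$ lies in $I_l$. This has two consequences.

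First, the correct claim was made during $(t-2^h,t]$. So $Y_t$ is at most the number of correct claims among the distinct claims made in that window about items unknown at time $t$. There are at most $2^hs$ such claims. Expand the product of $1+\mathbf 1[\text{claim is correct}]$ over them. Distinct claims about one item are incompatible, so $(*)$ gives
$$\mathbb E[2^{Y_t}\mid\mathcal P_t]\le(1+\theta)^{2^hs}.$$

Second, if $t+2^h\le k$, the item of every pair charged to $t$ is known by time $t+2^h$. The part of $\mathcal P_{t+2^h}$ determines $I_l$ for every pair whose item is known by then. It therefore determines $Y_t$.

For fixed $h$, the windows are disjoint, and each $Y_t$ is determined before the next odd multiple of $2^h$. Let $S_h$ be the sum of $Y_t$ over the odd multiples $t$ of $2^h$. Iterated conditioning gives $\mathbb E\,2^{S_h}\le e^{\theta ks}$. Hence
$$\Pr[S_h>2\theta ks+2B]\le4^{-B}.$$

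The same argument applies to Bob. Take a union bound over $z$, the groups, the players and the $O(\log N)$ values of $h$. With probability $1-o(1)$, in every run the total number of guessed pairs is
$$O\big((\theta ms+GB)\log N\big)=O(N^{1-\eta/2}\log N).$$

**Step 4: few pairs are known too early.** Now let $z$ be the true summary. For a found pair $l$, let $j(l)$ be the first receiver that outputs it. This does not depend on the groups. Call $l$ *stale* if one of its two items is known in the group of $j(l)$ before the step of $j(l)$.

Assign the receivers to groups independently and uniformly. The known sets of all groups just before receiver $j(l)$ depend only on the assignments of earlier receivers. So the probability that $l$ is stale is at most $1/G$ times the expected number of (group, player) combinations in which its item eventually becomes known.

The sum in (2) counts these combinations over all pairs, and it never exceeds $2GN$. The expected number of stale pairs is therefore $O(ms/G)=O(N^{1-\eta/4})$. By averaging and Markov's inequality, we can fix the groups so that at most $N^{1-\eta/5}$ pairs are stale with probability $1-o(1)$.

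Call receiver $j$ *overloaded* if $\max(|\Delta_j|,|\Delta'_j|)>Gs$. Under (2) there are at most $A'm/G$ overloaded receivers. Together they output $O(N^{1-\eta/4})$ pairs.

If a found pair is neither guessed nor stale, both of its items become known exactly at $j(l)$. Put $N'=\lceil N-N^{1-\eta/6}\rceil$. We have shown that, with probability at least $1/3$, there exist

- a string $z$ and a set $L\subseteq[N]$ of size $N'$,
- integers $0\le w_j\le\min(N,Gs)$ with $\sum_jw_j\le A'ms$, and
- a map $j:L\to[m]$,

such that in run $z$, for all $l\in L$,
$$\tau(l)\in\Delta_{j(l)},\quad|\Delta_{j(l)}|\le w_{j(l)},\tag{3}$$
$$\tau'(l)\in\Delta'_{j(l)},\quad|\Delta'_{j(l)}|\le w_{j(l)}.\tag{4}$$
Here we take $w_j=0$ for overloaded receivers, and $w_j=\max(|\Delta_j|,|\Delta'_j|)$ for the others.

**Step 5: hypercontractivity.** Fix $z$, $L$, the numbers $w_j$ and the map. Since $\tau$ is independent of $(u,\pi)$, the probability that (3) holds for all $l\in L$ is at most
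$$\frac{(N-N')!}{N!}\prod_{l\in L}w_{j(l)}\le\prod_{l\in L}\frac{e\,w_{j(l)}}N.$$
The same bound holds for (4).

Given $(x,y)$, these two events are independent, with probabilities of the form $f(x)$ and $g(y)$. So both occur with probability at most
$$C^N\prod_{l\in L}\Big(\frac{e\,w_{j(l)}}N\Big)^{1+\rho}.$$
Summing over all maps gives at most $C^NQ^{N'}$, where
$$Q=e^2A'\,\frac{ms}N\Big(\frac{Gs}N\Big)^\rho\ \ge\ \sum_j\Big(\frac{e\,w_j}N\Big)^{1+\rho}.$$

Since $m\le N^{1-3\eta/4}$, there are at most $2^B2^N(N+1)^m\le4^N$ choices of $z$, $L$ and the $w_j$. Hence $1/3\le(4C)^NQ^{N'}$.

Because $C\le N$ and $N/N'=1+O(N^{-\eta/6})$, we obtain $Q\ge1/(8C)$ for large $N$. Together with $G\le N^\eta$, this proves the lemma. ∎

### 3.3 Hardness under $\ell_1$ and $\ell_2$

**Corollary 3.4.** Fix $\alpha,\gamma\in(0,1)$ and $c\ge1$. For binary vectors of some dimension $O(\log n)$ under $\ell_1$ or $\ell_2$, every one-shuffle scheme with the summary size and guarantee of Theorem 3.1 has replication $n^{\Omega(1)}$.

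*Proof.* Use the instances from the proof of Theorem 3.1, with approximation factor $c^2$, $\epsilon<\beta(\alpha,c^2)-1$ and $d=\lfloor\delta\log n\rfloor$. For this $d$ we have $q=O(1)$.

Replace each symbol by its indicator vector in $\{0,1\}^{q+1}$. Hamming distance $r$ becomes $2r$ under $\ell_1$ and $\sqrt{2r}$ under $\ell_2$. A $c$-approximation for either is thus a $c^2$-approximation for Hamming distance. It needs replication at least $(\beta(\alpha,c^2)-\epsilon)^d=n^{\Omega(1)}$. ∎

## 4 Implementation details and performance analysis

Suppose Algorithm 1 does not fail. Each job then has at most $3h$ vectors, so it occupies $O(dh)=o(s)$ words. All jobs together contain $O(n|\mathcal U|)$ vectors. They can therefore be packed in order onto $O(dn|\mathcal U|/s)$ machines. Each machine outputs fewer edges than the number of vectors it receives.

### 4.1 Implementation in MPC

*Proof of Theorem 2.1, Part 1.* Sample and broadcast $\mathcal U$, which has at most $2^d$ members. For every $U\in\mathcal U$, sort one copy of the input by $x_U$. For every $i\notin U$, sort another by $x_{U\cup\{i\}}$. All these sorts run in parallel, in $O(1)$ rounds and $O(d^2|\mathcal U|n)$ space.

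Prefix sums give the bucket sizes. Return the at most $(d+1)|\mathcal U|\le2^{O(d)}$ sizes that concern $x$ to the machine holding $x$. They determine which sets are cheap for $x$, and whether $x$ is exceptional. So we can carry out Step 3. If it succeeds, Step 4 only requires sorting $O(n)$ records of $O(d)$ words.

To find the leaders of a heavy bucket, attach to each member its at most $d+1$ sizes for that bucket. Each chunk builds a table holding its member of least index for every cheap pair $(V,x_V)$. Merge the tables along a tree, keeping the least index for each key, and send the result back down.

Every table has at most $2^d\sigma\le h$ entries. The tree can therefore have fan-in $n^{\nu/3}$ and constant depth, and the tables use $O(d|\mathcal U|n)$ space in total.

Finally, pack the jobs by prefix sums and compute their MSTs locally. Lemmas 2.2 and 2.4 give correctness, the failure probability, and total space $O(d^2|\mathcal U|n)\le(\beta+\epsilon)^dn$. Local computation is polynomial in $s$.

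To obtain a clustering, repeat the construction until it succeeds, which takes $O(\log n)$ attempts with high probability. Then compute an MST of $H$, delete its $k-1$ longest edges, and find the connected components. ∎

### 4.2 Implementation with one shuffle

*Proof of Theorem 2.1, Part 2.* By Lemma 2.4, every input has a family $\mathcal U$ on which Algorithm 1 succeeds. Order the jobs by their step, coordinate set, projection and position within their bucket or group. The summary lists:

- the family $\mathcal U$;
- every heavy bucket, with its size, its leaders, and the counts of all symbols that have relative frequency at least $1/\sigma$ in one of its coordinates;
- the indices at which buckets and groups are cut, and the name of the first job of each receiver.

There are at most $|\mathcal U|n/h$ heavy buckets, and each needs $2^{O(d)}\sigma$ words. The last item needs $2^{O(d)}n/h$ words. The total is $2^{O(d)}n^{1-\nu/2}$ words, which is at most $n^{1-\nu/4}$ bits.

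A coordinate in which the symbol of $x$ has relative frequency below $1/\sigma$ belongs to no cheap set. So a sender can tell from the summary whether its vector is exceptional, which jobs contain it, and which receivers hold those jobs. It sends the vector to those receivers.

The replication is $O(d|\mathcal U|)\le(\beta+\epsilon)^d$, and we take $\gamma=\nu/4$. ∎

## 5 Conclusions

For $d$ between a large constant and a small multiple of $\log n$, the $2^d$ copies used in [YV18] can be reduced to $(\beta(\alpha,c)+\epsilon)^d$. No one-shuffle scheme with an $n^{1-\Omega(1)}$-bit summary achieves a smaller base, even with coded messages.

The lower bound does not cover algorithms that shuffle the entire input several times adaptively, and it is open whether they can do better. It is also open how the optimal base behaves when $d$ is a large multiple of $\log n$. In that range our algorithm can no longer absorb factors of $2^{O(d)}$ into the local space.

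## References

- **[ADSU13]** F. Afrati, A. Das Sarma, S. Salihoglu, J. Ullman. Upper and lower bounds on the cost of a Map-Reduce computation. PVLDB, 2013.
- **[ARS17]** A. Andoni, I. Razenshteyn, N. Shekel Nosatzki. LSH Forest: practical algorithms made theoretical. SODA, 2017.
- **[BKS13]** P. Beame, P. Koutris, D. Suciu. Communication steps for parallel query processing. PODS, 2013.
- **[BR17]** P. Beame, C. Rashtchian. Massively-parallel similarity join, edge-isoperimetry, and distance correlations on the hypercube. SODA, 2017.
- **[CZ24]** Y.-J. Chang, D. W. Zheng. Fully scalable massively parallel algorithms for embedded planar graphs. SODA, 2024.
- **[DS96]** P. Diaconis, L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. Annals of Applied Probability 6(3), 1996.
- **[GPW17]** M. Göös, T. Pitassi, T. Watson. Query-to-communication lifting for BPP. FOCS, 2017.
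- **[GSZ11]** M. Goodrich, N. Sitchinava, Q. Zhang. Sorting, searching, and simulation in the MapReduce framework. ISAAC, 2011.
- **[GWZ25]** J. Gan, A. Wirth, Z. Zhang. $O(1)$-round MPC algorithms for multi-dimensional grid graph connectivity, Euclidean MST and DBSCAN. ICDT, 2025.
- **[Han78]** T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. Information and Control 36, 1978.
- **[IM98]** P. Indyk, R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. STOC, 1998.
- **[JMNZ24]** R. Jayaram, V. Mirrokni, S. Narayanan, P. Zhong. Massively parallel algorithms for high-dimensional Euclidean minimum spanning tree. SODA, 2024.
- **[MNP07]** R. Motwani, A. Naor, R. Panigrahy. Lower bounds on locality sensitive hashing. SIAM Journal on Discrete Mathematics 21(4), 2007.
- **[PTW10]** R. Panigrahy, K. Talwar, U. Wieder. Lower bounds on near neighbor search via metric expansion. FOCS, 2010.
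- **[YV18]** G. Yaroslavtsev, A. Vadapalli. Massively parallel algorithms and hardness for single-linkage clustering under $\ell_p$-distances. ICML, 2018. arXiv:1710.01431.
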